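\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\qed}{\hfill$\Box$}
\newcommand{\en}{\varepsilon_n}
\newcommand{\head}[1]{\medskip\noindent\textbf{\emph{#1}}}

\title{A short proof of the strong representation for the product-limit
estimator with length-biased and right-censored data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shi, Chen and Zhou (2014) represented the Huang--Qin estimator for
length-biased and right-censored data as an i.i.d.\ average plus a remainder
of order $O(n^{-3/4}(\log n)^{3/4})$ a.s. We give a short, self-contained
proof based on Doob's $L^2$ inequality and the strong law of large numbers.
It needs no partition of the time axis, no exponential inequality and no law
of the iterated logarithm. Under the same assumptions, it gives the smaller
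remainder $O(n^{-1}(\log n)^{\gamma})$ a.s.\ for every $\gamma>1$.
\end{abstract}

\noindent\textbf{Keywords:} Length-biased; Right-censored; Strong
representation; Decoupling.

\section{Introduction}

A prevalent cohort recruits subjects who already have a disease, so it favours
long survival times. When onsets occur at a constant rate and follow-up may be
lost, the result is length-biased and right-censored (LBRC) data. These are a
special case of left-truncated and right-censored data, to which the TJW
product-limit (PL) estimator of Tsai \emph{et al.} (1987) applies. Under length
bias, however, the truncation time and the residual lifetime have the same
distribution. Huang and Qin (2011) used this information to modify the
estimator of the at-risk probability, and obtained a weak representation for
the resulting PL-estimator.

Strong representations of PL-estimators have mostly been proved in two ways.
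Lo and Singh (1986) treated the Kaplan--Meier estimator by partitions and
exponential bounds, with remainder $O(n^{-3/4}(\log n)^{3/4})$ a.s. The other
way is to regard the second-order term as a degenerate $U$-process. Stute
(1993) did this for truncated data, relying on the two-parameter martingale
theory in Stute (1994). Arcones and Gin\'e (1995) proved a law of the iterated
logarithm (LIL) for such processes over VC classes; for censored data see Major
and Rejt\H{o} (1988) and Gin\'e and Guillou (1999). For the TJW estimator, Zhou
(1996) obtained the rate $O(n^{-1}\log^{1+\varepsilon}n)$, and Zhou and Yip
(1999) reduced it to $O(n^{-1}\log\log n)$.

The Huang--Qin estimator has the additional difficulty that its denominator
contains another PL-estimator. Shi, Chen and Zhou (2014) established its strong
representation by the method of Lo and Singh, and asked in their Remark 2
whether the rate can be improved. Their proof has five lemmas. It uses two
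nested partitions, an exponential inequality, the LIL over VC classes, an
auxiliary estimator and an expansion from Stute (1993). A strong representation
for a composite PL-estimator with LBRC data was later given by Fan
\emph{et al.} (2020).

In this article both theorems of Shi, Chen and Zhou are derived, with a better
rate, from two short lemmas. The first bounds the second-order term by
splitting the sample at random: given one part, the term is an ordinary
weighted empirical process of the other. The second linearizes any PL-estimator
whose denominator is approximately an i.i.d.\ average. Its conclusion has the
same form as its hypothesis, so it can be applied to the inner PL-estimator and
then to the outer one. It also allows the denominator to vanish at the origin,
as the at-risk probability does.

The individual devices are known. The $U$-process viewpoint and mean square
bounds of the kind in Lemma 3.1 are found in Stute (1993, 1994), the work
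closest to ours in method. Decoupling by a random split goes back to Bourgain
and Tzafriri (1987); see de la Pe\~na and Gin\'e (1999) for decoupling and
symmetrization in general. The martingale property of degenerate $U$-statistics
is due to Hoeffding (1961), and the comparison of a product limit with an
exponential is as in Breslow and Crowley (1974). Our contribution is to combine
them in a way that needs none of the general theory.

Section 2 states the theorems and deduces them from the lemmas, which are
proved in Section 3.

\section{Notations and Main Results}

We keep the model and notation of Shi, Chen and Zhou (2014). The survival time
$T^0$ has distribution function $F$, density $f$, finite mean $\mu$, survival
function $S=1-F$ and cumulative hazard $\Lambda=-\log S$. The standing
assumptions are the following.

\smallskip
(A1) $T^0$ is independent of the calendar time of onset.

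(A2) The rate of onset is constant in calendar time.
\smallskip

\noindent
Thus the truncation time $A$ and the residual lifetime $V$ of a sampled subject
have joint density $f(a+v)/\mu$, $a,v>0$, and common survival function
$S_A(t)=\mu^{-1}\int_t^\infty S(u)\,du$. The residual censoring time $C>0$ is
independent of $(A,V)$ and has a continuous survival function $S_C$. Put
$\tilde V=\min(V,C)$, $\Delta=I(V\le C)$ and $Y=A+\tilde V$. We observe i.i.d.\
copies $X_i=(a_i,\tilde v_i,\delta_i,y_i)$ of $(A,\tilde V,\Delta,Y)$. Let
\begin{gather*}
\tilde Q(t)=\frac1n\sum_{i=1}^n[I(a_i\le t)+\delta_iI(\tilde v_i\le t)],\qquad
\tilde K(t)=\frac1n\sum_{i=1}^n[I(a_i\ge t)+I(\tilde v_i\ge t)],\\
\bar N(t)=\frac1n\sum_{i=1}^n\delta_iI(y_i\le t),
\end{gather*}
and let $Q$, $K$ and $F^u$ be their respective expectations. The at-risk
probability $R(t)=P(A\le t\le Y)=P(Y\ge t)-S_A(t)$ is estimated by
\[
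\tilde R(t)=\frac1n\sum_{i=1}^nI(y_i\ge t)-\tilde S_A(t),\qquad
\tilde S_A(t)=\prod_{u\le t}\Big\{1-\frac{d\tilde Q(u)}{\tilde K(u)}\Big\},
\]
and the Huang--Qin estimators are
\[
\tilde\Lambda(t)=\int_0^t\frac{d\bar N}{\tilde R},\qquad
1-\tilde F_n(t)=\prod_{u\le t}\{1-d\tilde\Lambda(u)\}.
\]
Here and below $\int_0^t$ is taken over $(0,t]$.

Let $a_H$ and $b_H$ be the endpoints of the support of the distribution $H$ of
$Y$, and fix $b$ with $a_H<b<b_H$. The integrability assumption is

\smallskip
(A3) $\int_{a_H}^bR^{-3}\,dF^u<\infty$.
\smallskip

\noindent
Since $F^u(a_H)=0$, the lower limit may be replaced by $0$.

With $w(t)=\int_0^tS_C(u)\,du$, integration of the joint density gives
\[
K=S_A(1+S_C),\quad dQ=\mu^{-1}S(1+S_C)\,dt,\quad
R=\mu^{-1}Sw,\quad dF^u=\mu^{-1}fw\,dt .
\]
In particular $Q$ and $F^u$ are continuous. Since $b<b_H$, we have $S(b)>0$ and
$S_A(b)>0$. Moreover $Q(t)\le2t/\mu$, and $w(t)\ge tw(b)/b$ on $[0,b]$ by
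concavity. Hence, for $0<t\le b$, we have $R(t)>0$ and
\begin{equation}\label{model}
\int_0^t\frac{dQ}{K}=-\log S_A(t),\quad \int_0^t\frac{dF^u}{R}=\Lambda(t),\quad
K(t)\ge K(b)>0,\quad Q(t)\le MR(t).
\end{equation}
Throughout, $M$ is a finite nonrandom constant that may change at each
occurrence.

The representations involve the i.i.d.\ processes
\begin{align*}
\phi_i(t)&=\int_0^t\frac{I(a_i\ge u)+I(\tilde v_i\ge u)}{K^2(u)}\,dQ(u)
-\frac{I(a_i\le t)}{K(a_i)}-\frac{\delta_iI(\tilde v_i\le t)}{K(\tilde v_i)},\\
\psi_{1i}(t)&=\int_0^t\frac{I(a_i\le u\le y_i)}{R^2(u)}\,dF^u(u)
-\frac{\delta_iI(y_i\le t)}{R(y_i)},\\
\psi_{2i}(t)&=\int_0^t\frac{I(a_i>u)-S_A(u)-S_A(u)\phi_i(u)}{R^2(u)}\,dF^u(u),
\end{align*}
and $\psi_i=\psi_{1i}+\psi_{2i}$. We write $\bar\phi$, $\bar\psi$, $\bar g$ and
so on for averages over $i\le n$. Fix any $\gamma>1$ and put
\[
\en=n^{-1}(\log n)^\gamma ,
\]
so that $\en=o(n^{-3/4}(\log n)^{3/4})$. Let $\|\cdot\|$ be the supremum norm
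on $[0,b]$. For random functions, $G_n=O(c_n)$ means $\|G_n\|=O(c_n)$ a.s.

\head{Theorem 2.1.} Under (A3),
\[
\tilde\Lambda(t)-\Lambda(t)=-\frac1n\sum_{i=1}^n[\psi_{1i}(t)+\psi_{2i}(t)]+R_{n1}(t),
\]
where $\sup_{0\le t\le b}|R_{n1}(t)|=O(n^{-1}(\log n)^\gamma)$ a.s.\ for every
$\gamma>1$.

\head{Proof of Theorem 2.1.} We apply Lemma 3.2 twice. First take
$(\nu_n,r_n,r)=(\tilde Q,\tilde K,K)$ and
$g_i(u)=I(a_i\ge u)+I(\tilde v_i\ge u)-K(u)$, so that $\eta_i=\phi_i$.
Conditions (i) and (ii) hold because $K\ge K(b)>0$. Condition (iii) holds
because $\tilde K-K=\bar g$ is $O(\en^{1/2})$ by Lemma 3.1. In view of
\eqref{model}, we get
\begin{equation}\label{inner}
\tilde S_A-S_A=S_A\bar\phi+O(\en),\qquad \bar\phi=O(\en^{1/2}).
\end{equation}

Next take $(\nu_n,r_n,r)=(\bar N,\tilde R,R)$ and
\[
g_i(u)=I(y_i\ge u)-P(Y\ge u)-S_A(u)\phi_i(u).
\]
Condition (i) is (A3), and (iii) follows from \eqref{inner} and Lemma 3.1. The
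variable $\phi_i(u)$ is the difference of two nonnegative, uniformly bounded
terms, each with mean $\int_0^udQ/K\le Q(u)/K(b)$. So $g_i$ is uniformly
bounded and has mean zero. Since $P(Y<u)\le P(A\le u)\le Q(u)$, \eqref{model}
gives
\[
Eg_1^2(u)\le ME|g_1(u)|\le M\{2P(Y<u)+2Q(u)/K(b)\}\le MR(u),
\]
which is (ii). Finally,
\[
R(u)+g_i(u)=I(a_i\le u\le y_i)+I(a_i>u)-S_A(u)-S_A(u)\phi_i(u),
\]
so $\eta_i=\psi_i$, and \eqref{haz} is the assertion. \qed

\head{Theorem 2.2.} Under (A3),
\[
\tilde F_n(t)-F(t)=-\frac1n\sum_{i=1}^n(1-F(t))[\psi_{1i}(t)+\psi_{2i}(t)]+R_{n2}(t),
\]
where $\sup_{0\le t\le b}|R_{n2}(t)|=O(n^{-1}(\log n)^\gamma)$ a.s.\ for every
$\gamma>1$.

\head{Remark 1.} In Theorem 2.2 of Shi, Chen and Zhou (2014) the sum is printed
with a plus sign, which is the sign for the survival function. This is a
misprint. If both versions held, then $\bar\psi(t)=o(n^{-1/2})$ a.s., and the
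central limit theorem would force $\psi_1(t)=0$ a.s.\ for each
$t\in[a_H,b]$. But $\psi_1$ is right-continuous and jumps at $y_1$ when
$\delta_1=1$ and $y_1\le b$, so this is impossible unless $F(b)=0$.

\head{Proof of Theorem 2.2.} In the second application of Lemma 3.2 above,
\eqref{pl} reads $1-\tilde F_n=S(1+\bar\psi)+O(\en)$. \qed

\section{Some Lemmas and their proofs}

In this section $X_1,X_2,\dots$ is any i.i.d.\ sequence. Let $N_i$ be either a
process $d_iI(z_i\le t)$, where $d_i=d(X_i)\in\{0,1\}$ and $z_i=z(X_i)>0$, or a
sum of two such processes. Put $\nu=EN_1$ and $\nu_n=n^{-1}\sum_{i\le n}N_i$.
Functions of $(X_i,u)$ are taken to be jointly measurable. We use Doob's
inequality in the form $E\max_{k\le m}W_k^2\le4EW_m^2$, valid for a martingale
or a nonnegative submartingale $(W_k)$.

\head{Lemma 3.1.} Let $h$ be a nonrandom function with
$\int_0^bh^2\,d\nu<\infty$. Let $q_j(u)=q(X_j,u)$ satisfy $Eq_1(u)=0$ for
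$0<u\le b$ and $\sigma^2=\int_0^bEq_1^2\,d\nu<\infty$. Put
\[
Z_n(t)=\sum_{i\le n}\int_0^th\,d(N_i-\nu),\qquad
U_n(t)=\sum_{i,j\le n,\ i\ne j}\int_0^tq_j\,d(N_i-\nu).
\]
Then $n^{-1}Z_n=O(\en^{1/2})$ and $n^{-2}U_n=O(\en)$. In particular, taking
$h=d_i=1$ and left limits,
$n^{-1}\sum_{i\le n}I(z_i\ge t)-P(z_1\ge t)=O(\en^{1/2})$.

\head{Proof of Lemma 3.1.} By linearity we may assume
$N_i(t)=d_iI(z_i\le t)$. All paths below are right-continuous, so their norms
are suprema over a fixed countable set.

Let $\xi_i(t)=d_ih(z_i)I(z_i\le t)$, let $(\xi_i')$ be an independent copy of
$(\xi_i)$, and let $s_i$ be independent symmetric signs, independent of both.
By Jensen's inequality and symmetry,
\[
E\|Z_n\|^2\le E\Big\|\sum_{i\le n}(\xi_i-\xi_i')\Big\|^2
=E\Big\|\sum_{i\le n}s_i(\xi_i-\xi_i')\Big\|^2
\le4E\Big\|\sum_{i\le n}s_i\xi_i\Big\|^2 .
\]
Condition on the data and list the indices in increasing order of $z_i$. Each
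value $\sum_is_i\xi_i(t)$ is then a partial sum of the independent centred
variables $s_i\xi_i(b)$. Doob's inequality gives
\begin{equation}\label{one}
E\|Z_n\|^2\le16\sum_{i\le n}E\xi_i^2(b)=16n\int_0^bh^2\,d\nu .
\end{equation}

Now let $J$ be a uniformly distributed subset of $\{1,\dots,n\}$, independent
of the data. For $i\ne j$, the event $\{i\in J,\ j\notin J\}$ has probability
$1/4$. Writing $E_J$ for the average over $J$, we therefore have
\[
U_n=4E_JD_J,\qquad
D_J(t)=\sum_{i\in J}\int_0^t\Big(\sum_{j\notin J}q_j\Big)\,d(N_i-\nu).
\]
Given $J$ and $(X_j)_{j\notin J}$, inequality \eqref{one} applies to $D_J$ with
$h=\sum_{j\notin J}q_j$. As the $q_j(u)$ are independent and centred, this $h$
satisfies $E\int_0^bh^2\,d\nu\le n\sigma^2$. By Jensen's inequality,
\begin{equation}\label{two}
E\|U_n\|^2\le16E\|D_J\|^2\le256\,n^2\sigma^2 .
\end{equation}

For fixed $t$, both $Z_n(t)$ and $U_n(t)$ are martingales in $n$. Indeed, in
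\[
U_{n+1}(t)-U_n(t)=\sum_{j\le n}\int_0^tq_j\,d(N_{n+1}-\nu)
+\sum_{i\le n}\int_0^tq_{n+1}\,d(N_i-\nu)
\]
every term has mean zero given $X_1,\dots,X_n$. Hence $\|Z_n\|$ and $\|U_n\|$
are submartingales. By \eqref{one}, \eqref{two} and the inequalities of Doob
and Markov,
\[
P\Big(\max_{n\le2^k}\|Z_n\|^2>2^kk^\gamma\Big)
+P\Big(\max_{n\le2^k}\|U_n\|^2>4^kk^\gamma\Big)\le Mk^{-\gamma}.
\]
The Borel--Cantelli lemma gives $\|Z_n\|^2=O(n(\log n)^\gamma)$ and
$\|U_n\|^2=O(n^2(\log n)^\gamma)$ a.s., and the assertions follow. \qed

\medskip
The second lemma treats a cumulative hazard estimator and its product limit
together. Its proof inverts the estimated denominator only at observed jump
points. This matters because $\tilde R$ is zero near the origin.

\head{Lemma 3.2.} Let $\nu$ be continuous, let $r$ be a bounded nonrandom
function that is positive on $(0,b]$, and let $r_n$ be random functions. Let
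$g_i(u)=g(X_i,u)$ be uniformly bounded with mean zero. Suppose that
\begin{itemize}
\item[(i)] $\int_0^br^{-3}\,d\nu<\infty$;
\item[(ii)] $Eg_1^2\le Mr$ on $(0,b]$;
\item[(iii)] $r_n-r=\bar g+O(\en)$ and $\bar g=O(\en^{1/2})$.
\end{itemize}
Put
\[
L_n(t)=\int_0^t\frac{d\nu_n}{r_n},\qquad L(t)=\int_0^t\frac{d\nu}{r},\qquad
\eta_i(t)=\int_0^t\frac{r+g_i}{r^2}\,d\nu-\int_0^t\frac{dN_i}{r}.
\]
Then a.s.\ $L_n$ is well defined on $[0,b]$ for all large $n$, and
\begin{gather}
L_n-L=-\bar\eta+O(\en),\qquad \bar\eta=O(\en^{1/2}),\label{haz}\\
\prod_{u\le t}\{1-dL_n(u)\}=e^{-L(t)}\{1+\bar\eta(t)\}+O(\en).\label{pl}
\end{gather}

\head{Proof of Lemma 3.2.} By (i), the boundedness of $r$ and the strong law of
large numbers,
\begin{equation}\label{slln}
\int_0^br^{-k}\,d(\nu_n+\nu)=O(1),\qquad k=1,2,3.
\end{equation}
Every jump point $u\le b$ of $\nu_n$ has mass at least $1/n$, so
$r^{-3}(u)\le n\int_0^br^{-3}\,d\nu_n=O(n)$. On the other hand
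$\|r_n-r\|=o(n^{-1/3})$ a.s.\ by (iii). Thus a.s., for all large $n$, we have
$r_n\ge r/2>0$ at all these points. At these points, uniformly, (iii) gives
\[
\frac1{r_n}=\frac1r-\frac{r_n-r}{r^2}+\frac{(r_n-r)^2}{r^2r_n}
=\frac1r-\frac{\bar g}{r^2}+\frac{O(\en)}{r^3}.
\]
Integrate against $\nu_n$ and use \eqref{slln}. Since
\begin{equation}\label{eta}
-\bar\eta(t)=\int_0^t\frac{d(\nu_n-\nu)}{r}-\int_0^t\frac{\bar g}{r^2}\,d\nu ,
\end{equation}
the result is
\[
L_n(t)-L(t)=-\bar\eta(t)-\int_0^t\frac{\bar g}{r^2}\,d(\nu_n-\nu)+O(\en).
\]
The last integral equals $n^{-2}\sum_{i,j\le n}\int_0^tq_j\,d(N_i-\nu)$ with
$q_j=g_j/r^2$. By (ii) and (i),
$\int_0^bEq_1^2\,d\nu\le M\int_0^br^{-3}\,d\nu<\infty$, so the terms with
$i\ne j$ contribute $O(\en)$ by Lemma 3.1. The terms with $i=j$ contribute at
most $Mn^{-1}\int_0^br^{-2}\,d(\nu_n+\nu)=O(n^{-1})$ in absolute value. In
\eqref{eta}, the first integral is $O(\en^{1/2})$ by Lemma 3.1 with $h=1/r$,
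and so is the second by (iii) and \eqref{slln}. This proves \eqref{haz}.

Since $\nu$ is continuous, a.s.\ no two of the $N_i$ share a jump point, so the
jumps of $\nu_n$ are at most $2/n$. For large $n$, the jumps $x_k$ of $L_n$ on
$[0,b]$ are therefore positive and satisfy
\[
\sum_kx_k^2\le\frac8n\int_0^br^{-2}\,d\nu_n=O(n^{-1}).
\]
In particular they eventually lie in $[0,1]$. For any subset of them,
telescoping gives
\[
\Big|\prod(1-x_k)-\prod e^{-x_k}\Big|\le\sum|1-x_k-e^{-x_k}|\le\sum x_k^2 .
\]
Hence the left side of \eqref{pl} is $e^{-L_n(t)}+O(n^{-1})$. Finally,
\eqref{haz} gives
$e^{-L_n}=e^{-L}\exp\{\bar\eta+O(\en)\}=e^{-L}(1+\bar\eta)+O(\en)$. \qed

\end{document}
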